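# A Short Proof of the Control-Limit Theorem for Living-Donor Liver Transplantation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient with a living liver donor can choose when the transplant takes place. Alagoz, Maillart, Schaefer, and Roberts (2004) model this choice as a finite Markov decision process. They prove that a control-limit policy is optimal under four conditions: nonincreasing rewards, an increasing-failure-rate transition matrix, a tail inequality on the living states, and a bound on the relative loss of posttransplant reward by the discounted rise in the probability of death. This note proves their theorem, under the same conditions, by one induction on one linear inequality. The inequality needs checking only on step functions, where it is a restatement of the hypotheses. The proof also shows that the gain from being allowed to wait is nonincreasing as health worsens.

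*Key words:* medical decision making; Markov decision processes; control-limit policy; optimal stopping; liver transplantation

## 1. Introduction

A cadaveric liver must be accepted or declined when it is offered, but a transplant from a living donor can be scheduled. Postponing the operation adds to the patient's pretransplant life. It also exposes her to the risk of dying first, or of reaching surgery in worse condition. A natural rule is to wait until the disease reaches a fixed level of severity and then operate. The main result of Alagoz et al. (2004, Theorem 3) gives conditions under which such a rule is optimal.

The purpose of this note is to simplify the proof of that result. The original proof has three stages:

1. The value function is shown to be monotone, by appeal to Topkis (1998) and Puterman (1994).
2. A two-part lemma bounds weighted sums over the healthier and the sicker states separately.
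3. A supposed failure of the control-limit property is led to a contradiction by splitting expectations, applying the lemma, and recombining the pieces.

The proof given here uses no prior monotonicity theorem, no splitting of expectations, and no contradiction. It observes that the two hypotheses on the transition matrix are the two cases of a single linear inequality, evaluated on step functions. That inequality then carries one induction, which yields the monotonicity of the value function and the control limit together.

Several of the ingredients have earlier sources. Applied to the optimal value function, the inequality is the estimate behind display (A5) of Alagoz et al. (2004). Testing an inequality on step functions is the classical way to characterize stochastic dominance, and it has long been used for control limits (Derman 1963; Puterman 1994, §4.7). Induction on the benefit of continuing is the method of Oh and Özer (2016), who deduce threshold policies from a monotone one-step benefit and stochastically monotone transitions. Using their method here takes two comparisons, one to verify that the one-step benefit is monotone and another to propagate this property. In the proof below a single comparison does both.

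Other related work varies the model or the hypotheses. Ren et al. (2022) obtain control limits for kidney acceptance under analogous conditions, again after first establishing a monotone value function. Krishnamurthy (2022) weakens the supermodularity conditions for monotone policies, and he too expresses a condition on transition probabilities as one dominance relation. Kaufman et al. (2017) allow ambiguous transition probabilities. An article in *Optimization Letters* (DOI 10.1007/s11590-014-0843-6) gives sufficient conditions for control limits when stopping is permitted only in some states. I know of no shorter proof of the theorem than the one below, although I have not examined the proofs in these papers or in Oh and Özer (2016).

Section 2 recalls the model, and §3 states and interprets the theorem. Section 4 gives two small examples, and §5 concludes. The complete proof is in the appendix.

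## 2. Model Formulation

The model is that of Alagoz et al. (2004). In each period the patient either transplants ($T$), which ends the process, or waits ($W$). The notation is as follows.

- $S=\{1,\dots,H+1\}$: health states, ordered from best to worst. State $H+1$ is death and is absorbing.
- $P(k\mid h)$: probability that a waiting patient moves from $h$ to $k$. For a function $v$ on $S$, write $Pv(h)=\sum_{k\in S}P(k\mid h)v(k)$.
- $r(h)=r(h,T)$: total expected reward from transplanting in state $h$.
- $w(h)=r(h,W)$: reward for one period of waiting in state $h$.
- $\lambda\in[0,1]$: discount factor.
- $V(h)$: largest expected total discounted reward attainable from state $h$.
- $\delta_h=P(H+1\mid h+1)-P(H+1\mid h)$: rise in the one-period probability of death from state $h$ to state $h+1$.

Rewards are nonnegative, and $r(H+1)=w(H+1)=0$. The value function satisfies

$$V=\max\{r,\;w+\lambda PV\}. \tag{1}$$

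Two standard facts of dynamic programming are used. First, the iterates

$$V_0=r,\qquad V_{n+1}=\max\{r,\;w+\lambda PV_n\} \tag{2}$$

converge to $V$. Second, it is optimal to transplant exactly in the states where $V(h)=r(h)$. Neither fact involves the ordering of the states. Both are justified at the end of the appendix, so that the undiscounted case is covered explicitly.

## 3. Structural Properties

The standing assumptions are those of the original paper.

**Assumption 1 (As1).** *The posttransplant reward $r(h)$ is nonincreasing in $h$.*

**Assumption 2 (As2).** *The waiting reward $w(h)$ is nonincreasing in $h$.*

**Definition 1** (Barlow and Proschan 1965). The matrix $P$ is *IFR* (increasing failure rate) if

$$\sum_{k=j}^{H+1}P(k\mid h)\le\sum_{k=j}^{H+1}P(k\mid h+1)\qquad\text{for } j\in S \text{ and } 1\le h\le H. \tag{3}$$

Taking $j=H+1$ shows that $\delta_h\ge0$ for an IFR matrix.

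**Definition 2.** The *control-limit policy* with limit $j\in S$ waits in states $1,\dots,j-1$ and transplants in states $j,\dots,H$. The limit $j=H+1$ means that the transplant is never performed.

The following is Theorem 3 of Alagoz et al. (2004), with the monotonicity of $V-r$ added to its conclusion. Their condition (5) is written with its denominator cleared, which also permits $r(h)=0$.

**Theorem 1.** *Suppose that (As1) and (As2) hold, that $P$ is IFR, and that for $h=1,\dots,H-1$,*

$$\sum_{k=j}^{H}P(k\mid h)\le\sum_{k=j}^{H}P(k\mid h+1)\qquad\text{for } j=h+1,\dots,H, \tag{4}$$

*and*

$$r(h)-r(h+1)\le\lambda\,\delta_h\,r(h). \tag{5}$$

*Then $V-r$ is nonincreasing on $S$, and the control-limit policy with limit $j^*=\min\{h\in S: V(h)=r(h)\}$ is optimal.*

The difference $V(h)-r(h)$ is what the patient gains from being allowed to postpone the operation. The theorem says that this gain cannot grow as she becomes sicker. Once it reaches zero, it stays there.

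Conditions (3) and (4) have a joint interpretation that explains the proof. Take a patient in state $h+1$ and remove her excess risk of death, $\delta_h$, by sending her to state $h$ with that probability instead. Her tail probabilities at levels $j\le h$ do not change, so (3) applies to them. At levels $j>h$ she now has the same death term as a patient in state $h$, so (4) applies.

Even after this rescue, then, her next state is stochastically worse than that of the healthier patient. The rescue is worth at least $\lambda\delta_h r(h)$, so moving from $h$ to $h+1$ lowers the value of waiting by at least that much. By (5), it lowers the value of transplanting by at most that much.

## 4. Numerical Examples

Both examples are synthetic and have $H=3$ and $\lambda=1$. Vectors and matrix rows are listed for the living states only, and the last column of each matrix is death.

First let

$$P=\begin{pmatrix}0.6&0.2&0.1&0.1\\0.1&0.4&0.3&0.2\\0&0.1&0.5&0.4\end{pmatrix},\qquad r=(10,9,8),\qquad w=(2,1,1).$$

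All hypotheses of Theorem 1 hold, with $\delta_1=0.1$ and $\delta_2=0.2$. The differences $V_n-r$ are $(0,0,0)$, $(0.6,0,0)$, $(0.96,0,0),\dots$, and they converge to $(1.5,0,0)$. The control limit is $j^*=2$.

The second example shows that (4) cannot be dropped. Let

$$P=\begin{pmatrix}0&0&1&0\\0&0&0.5&0.5\\0&0&0&1\end{pmatrix},\qquad r=(8,4,2),\qquad w=(5,5,1).$$

Here (As1), (As2), (3), and (5) hold, but (4) fails at $h=1$. The values of waiting are $(7,6,1)$, so the unique optimal actions are $T,W,T$.

## 5. Summary and Future Work

Under the hypotheses of Alagoz et al. (2004), value iteration preserves the property that $V_n-r$ is nonincreasing, and the control-limit theorem follows. The conditions on the transition matrix enter through one linear inequality, which they express exactly on step functions.

In the clinical experiments of that paper, every optimal policy had a control limit, although no instance satisfied all of the sufficient conditions. It would be useful to know whether an approximate form of the inequality can account for this.

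## Appendix

**Proof of Theorem 1.** For $h\le H-1$ and every nonincreasing $v$ on $S$ with $v(H+1)=0$, we have

$$Pv(h)-Pv(h+1)\ \ge\ \delta_h\,v(h). \tag{A1}$$

Indeed, both sides are linear in $v$, and $v$ is a combination of the step functions $\mathbf 1_{\{1,\dots,j-1\}}$, $2\le j\le H+1$, with nonnegative coefficients $v(j-1)-v(j)$. For such a step function, (A1) reads

$$\sum_{k=j}^{H+1}\bigl[P(k\mid h+1)-P(k\mid h)\bigr]\ \ge\ \begin{cases}0,& j\le h,\\ \delta_h,& j>h.\end{cases}$$

The first case is (3). In the second case $\delta_h$ cancels the term $k=H+1$, which leaves (4), or $0\ge0$ if $j=H+1$.

Now consider the iterates (2), all of which satisfy $V_n\ge r$ and $V_n(H+1)=0$. We show by induction that $V_n-r$ is nonincreasing. This is trivial for $n=0$. If it holds for $n$, then $V_n$ is nonincreasing by (As1). Put $Q=w+\lambda PV_n$. For $h\le H-1$,

$$Q(h)-Q(h+1)\ \ge\ \lambda\delta_hV_n(h)\ \ge\ \lambda\delta_h r(h)\ \ge\ r(h)-r(h+1),$$

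where the first inequality uses (As2) and (A1), the second uses $\delta_h\ge0$, and the third is (5). Hence $V_{n+1}-r=\max\{0,Q-r\}$ is nonincreasing on $\{1,\dots,H\}$. It is nonnegative and vanishes at $H+1$, so it is nonincreasing on $S$.

In the limit, $V-r$ is nonnegative, nonincreasing, and zero at $H+1$. The states where $V=r$ are therefore $j^*,\dots,H+1$, and it is optimal to transplant in exactly the living states among them. □

**The standard facts of §2.** The following arguments are routine. They apply to every $\lambda\in[0,1]$ and allow $V(h)=+\infty$, which can occur when $\lambda=1$.

*Convergence of (2).* By backward induction, $V_n$ is the optimal value among policies that stop by period $n$, so $V_n\le V$. Since rewards are nonnegative, $V_n$ is also at least the expected reward that any policy collects before period $n$. Monotone convergence gives $V_n\to V$.

*Optimality of transplanting where $V=r$.* A Markov decision process with finitely many states and actions and with $\lambda<1$ has an optimal stationary deterministic policy (Puterman 1994, Theorem 6.2.10). There are finitely many such policies, so one of them is optimal along a sequence of discount factors increasing to $1$. By monotone convergence, that policy is optimal at $\lambda=1$.

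For any $\lambda\in[0,1]$, then, take an optimal stationary deterministic policy. It must wait wherever $V>r$. Making it stop at its first visit to $\{V=r\}$ replaces a continuation worth $V$ by the equal reward $r$, so it remains optimal. □
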